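# Consistency and Minimax Regret of Exact Bayesian Sampling in Nonparametric Contextual-Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Thompson Sampling (LTS) and Optimistic Bayesian Sampling (OBS) choose actions in a contextual bandit by drawing their values from a posterior distribution. May, Korda, Lee and Leslie (2012) showed that both attain the optimal average reward if the regressors are i.i.d. and the posterior is assumed to be consistent. Their theorems give no rate. Later frequentist guarantees for nonparametric rewards alter the posterior, by inflating its variance or adding a bonus to the likelihood.

We analyse the unaltered algorithms, using Gaussian process priors whose interpolation weights are nonnegative and sum to at most one. On every compact metric space, one such prior makes LTS and OBS almost surely consistent for all continuous reward functions and all regressor sequences, including adversarial ones. For $\beta$-Hölder rewards on $[0,1]^d$ with margin exponent $\alpha$, both have expected regret $O(T^{1-\beta(1+\alpha)/(2\beta+d)})$. This matches the known minimax lower bound with no logarithmic factor, and the algorithms need neither the horizon nor $\alpha$. An example shows that the condition on the weights cannot be dropped.

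**Keywords:** contextual bandits, Thompson sampling, Gaussian processes, consistency, minimax regret

## 1. Introduction

An agent in a contextual bandit learns the value of an action only at the regressors where it tries that action. If its posterior determines where each action is tried, a mistaken posterior may prevent the observations that would correct it.

May et al. (2012) proved that LTS, the contextual form of the rule of Thompson (1933), and their variant OBS achieve optimal average reward. They exclude the difficulty above by hypothesis: once an action has been selected often, its posterior at the current regressor is assumed to concentrate on the true value. We strengthen their Theorems 1 and 2 in three steps.

Theorem 1 allows arbitrary regressor sequences, and requires concentration only at the times when the action is selected. Theorem 2 removes the concentration hypothesis altogether for a class of Gaussian process priors. Theorem 3 gives finite-time regret bounds for the same class, which are minimax optimal in the horizon over Hölder classes. The class includes multiscale priors in every dimension and the Ornstein–Uhlenbeck prior on an interval.

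Theorems 2 and 3 are the main results. To our knowledge, Theorem 3 is the first frequentist minimax bound for unmodified LTS or OBS with a fixed nonparametric prior in this problem.

### 1.1 Problem Formulation

At time $t=1,2,\ldots$ the agent sees $x_t\in\mathcal X$, selects $a_t\in\{1,\ldots,A\}$, and receives

$$r_t=f_{a_t}(x_t)+z_t .$$

The functions $f_a$ are bounded, measurable and fixed. They are not drawn from the prior. Let $\mathcal F_t$ be the $\sigma$-field of everything determined up to and including the arrival of $x_t$.

*Arbitrary* regressors may depend on the $f_a$ and on the whole past. The regressors are *exogenous* if the entire sequence is $\mathcal F_1$-measurable, although the agent still sees it one term at a time. Deterministic sequences and the i.i.d. model of May et al. are exogenous.

Write $f^*=\max_a f_a$, $\Delta_t=f^*(x_t)-f_{a_t}(x_t)$ and $R_T=\sum_{t\le T}\Delta_t$. A policy is *consistent* if

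$$R_T/T\to0\quad\text{almost surely.}\tag{1}$$

When $T^{-1}\sum_{t\le T}f^*(x_t)$ stays away from zero, (1) implies the criterion $\sum_{t\le T} f_{a_t}(x_t)/\sum_{t\le T} f^*(x_t)\to1$ of Yang and Zhu (2002), which is the one used by May et al.

### 1.2 Motivation

#### 1.2.1 Infinite Time Considerations

In a nonparametric model, selecting every action infinitely often is not enough. An action may be played constantly in one region and never in another. What matters is whether the posterior can become certain of a wrong value in the second region. Section 4.3 shows that this happens for a standard prior, which extrapolates from one region to the other. We therefore study priors that predict by averaging.

#### 1.2.2 Finite Time Considerations

Suppose the posterior mean of the best action is too low by $Y$ posterior standard deviations. Roughly $e^{Y^2/2}$ draws are then needed before one reaches the true value. A confidence bound of the form $Y\le C\sqrt{\log T}$ permits a delay longer than the horizon, so it does not control regret.

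We show instead that $Y$ has essentially the tail of a standard normal variable, however the data were collected. To do this we represent the posterior mean by a random walk. The noise in the mean splits into a local term of bounded complexity and a remainder that contracts under iteration.

### 1.3 Related Work

Yang and Zhu (2002) obtained consistency for continuous rewards through forced randomisation. Rigollet and Zeevi (2010) proved the minimax lower bound under smoothness and margin conditions. Perchet and Rigollet (2013) attained it by successive elimination on an adaptive partition, and Slivkins (2014) treated arbitrary regressors with upper confidence bounds. Our grouping of regressors by the size of the gap follows this literature. The rate itself is theirs, and our contribution is that exact posterior sampling attains it.

For exact Thompson sampling in rich models, the usual guarantees average the regret over the prior (Russo and Van Roy, 2014; Grant and Leslie, 2020). Results for a fixed truth include countable model classes (Leike et al., 2016) and linear bandits on smooth, strongly convex action sets (Abeille et al., 2025). Frequentist bounds for Gaussian process sampling with noisy rewards use an inflated or tempered posterior and a truth in the reproducing kernel Hilbert space (Chowdhury and Gopalan, 2017; Roy et al., 2026).

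The closest result we know is that of Deng et al. (2026), who use a prior on tree ensembles. They obtain regret $\widetilde O(AT^{(\beta+d)/(2\beta+d)})$ after adding the "feel-good" term of Zhang (2022), and they stress that this is not a bound for the unmodified algorithm. For our priors we remove the modification and the logarithms, and we obtain the faster rates under a margin condition.

General confidence bounds for adaptive kernel regression grow with the information gain. Vakili et al. (2021) asked whether this can be avoided, and Lattimore (2023) showed that in general it cannot. Janz et al. (2020) keep the information gain small by fitting separate models on small cells. We use a related localisation, but only in the proof. The correspondence between Gaussian fields and Markov processes is classical (Dynkin, 1980), and the covering argument in Lemma 2 is familiar from resistance metrics (Kigami, 2012). The comparison of odds in Lemma 5 is due to Agrawal and Goyal (2013).

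## 2. Algorithms

Let $\hat f_{t,a}(x)$ be the posterior mean of $f_a(x)$ at time $t$. Given $\mathcal F_t$, both algorithms draw independent values $Q^{\rm Th}_{t,a}$ from the posteriors of the $f_a(x_t)$. Ties are broken at random.

**Algorithm 1 (LTS).** Set $Q_{t,a}=Q^{\rm Th}_{t,a}$ and select an action maximising $Q_{t,a}$.

**Algorithm 2 (OBS).** Set $Q_{t,a}=\max\{Q^{\rm Th}_{t,a},\hat f_{t,a}(x_t)\}$ and select an action maximising $Q_{t,a}$.

From Section 3.2 onwards the actions have independent priors, each the law of a centred Gaussian process $g$ with covariance $k$. The likelihood is Gaussian with unit variance.

The *design* of action $a$ at time $t$ is the list $y_1,\ldots,y_n$ of earlier regressors at which $a$ was selected. Let $\mathbf r$ be the corresponding rewards, $\mathbf K=(k(y_i,y_l))_{i,l}$ and $\mathbf k(x)=(k(x,y_i))_i$. The posterior mean is $\hat f_{t,a}(x)=\mathbf k(x)^\top(\mathbf K+I)^{-1}\mathbf r$, and the posterior variance is

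$$s_{t,a}(x)^2=\min_{w\in\mathbb R^n}\Big\{\mathbb E\Big(g(x)-\sum_iw_ig(y_i)\Big)^2+\sum_iw_i^2\Big\}.\tag{2}$$

The expectation in (2) is over $g$ alone, and the minimiser is $(\mathbf K+I)^{-1}\mathbf k(x)$. Thus $Q^{\rm Th}_{t,a}=\hat f_{t,a}(x_t)+s_{t,a}(x_t)\xi_{t,a}$ for fresh standard normal variables $\xi_{t,a}$. OBS replaces $\xi_{t,a}$ by its positive part.

## 3. Analysis

The proofs treat LTS and OBS together.

### 3.1 Convergence for General Posteriors

The set of times at which action $a$ is poorly evaluated is

$$\mathcal T_{a,\delta}=\big\{t:\ \mathbb P(|Q_{t,a}-f_a(x_t)|>\delta\mid\mathcal F_t)>\delta\big\}.$$

**Assumption 1** *There is $\bar r\le\infty$ such that, almost surely, the following hold for every $a$ and $\delta>0$.*

*(i) We have $a_t=a$ for only finitely many $t\in\mathcal T_{a,\delta}$.*

*(ii) For every $M<\bar r$, $\mathbb P(Q_{t,a}>M\mid\mathcal F_t)$ is bounded away from zero over all large $t\in\mathcal T_{a,\delta}$.*

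*(iii) For some $M<\bar r$, $\mathbb P(Q_{t,a}<M\mid\mathcal F_t)$ is bounded away from zero over all large $t$.*

The hypotheses of May et al., in the conditional form used in their proofs, imply Assumption 1 with $\bar r$ the supremum of the reward support. If $a$ is selected infinitely often, their Assumptions 2 and 4 (and 3 for OBS) make $\mathcal T_{a,\delta}$ finite and give (iii). Otherwise (i) is trivial, and their Assumption 1 (and 5 for OBS) gives (ii) and (iii).

**Theorem 1** *Under Assumption 1, LTS and OBS are consistent for arbitrary regressors.*

**Proof** On a given sample path, choose $M<\bar r$ satisfying (iii) for every action. By conditional independence,

$$\mathbb P(a_t=a\mid\mathcal F_t)\ge\mathbb P(Q_{t,a}>M\mid\mathcal F_t)\prod_{a'\ne a}\mathbb P(Q_{t,a'}<M\mid\mathcal F_t).$$

This is bounded away from zero over large $t\in\mathcal T_{a,\delta}$. As in May et al., we use Lévy's extension of the Borel–Cantelli lemma, here for the events $\{t\in\mathcal T_{a,\delta},\,a_t=a\}$. If $\mathcal T_{a,\delta}$ were infinite they would occur infinitely often, contradicting (i).

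Hence, almost surely, $\mathbb P(\Delta_t>2\delta\mid\mathcal F_t)\le A\delta$ for each rational $\delta>0$ and all large $t$. It follows that $\mathbb E(\Delta_t\mid\mathcal F_t)\to0$. The strong law for bounded martingale differences gives (1). ∎

### 3.2 Convergence for Averaging Priors

Define $\rho(x,y)=\{\mathbb E(g(x)-g(y))^2\}^{1/2}$. Distances, balls and measurability refer to $\rho$ for the rest of Section 3.

**Assumption 2** *The Gram matrices of $k$ at distinct points are nonsingular, and $k(x,x)$ is bounded above and away from zero. In addition:*

*(i) (Doubling) Every ball can be covered by a fixed number of balls of half its radius.*

*(ii) (Averaging) For every finite $F\subset\mathcal X$ and $x\notin F$, the coefficients in $\mathbb E[g(x)\mid g(y),\,y\in F]=\sum_{y\in F}w_yg(y)$ are nonnegative and sum to at most one.*

**Assumption 3** *Given $\mathcal F_t$ and the agent's randomisation at time $t$, the conditional expectation of $e^{\lambda z_t}$ is at most $e^{\lambda^2/2}$ for all real $\lambda$.*

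Assumption 2 concerns only the prior, so it can be checked before any data arrive. Assumption 3 includes standard Gaussian noise and rewards in $[0,1]$. Other noise levels are handled by rescaling. Both assumptions are in force for the rest of Section 3.

Fix $L\ge1$ with $|f_a|\le L$ for all $a$. Let $j_0$ be the largest integer such that $2^{-j_0}$ is at least $2L$ and at least $\sup_xk(x,x)^{1/2}$. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. They may depend on $k$, $L$ and other fixed parameters of a statement, but never on $A$, $T$, the data or the scale $j$. We fix an action $a$ and omit it from the notation, and we omit $t$ when it is fixed.

For each $j\ge j_0$, choose a maximal $2^{-j-4}$-separated subset of $\mathcal X$ and assign each point to a nearest member. This gives a finite partition $\mathcal P_j$ into *cells* of diameter at most $2^{-j-3}$. By doubling there is $q$ such that

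$$\text{a ball of radius }r\ge2^{-j}\text{ meets at most }C(2^jr)^q\text{ cells of }\mathcal P_j.\tag{3}$$

**Definition 1** *A cell of $\mathcal P_j$ is full if it contains at least $4^{j+2}$ design points, counted with multiplicity. The address of $x$ at time $t$ is the pair $(j,B)$ with $2^{-j-1}<s_t(x)\le2^{-j}$ and $x\in B\in\mathcal P_j$.*

**Lemma 1** *We have $|s(x)-s(y)|\le\rho(x,y)$, and $s<2^{-j-1}$ on every full cell of $\mathcal P_j$. Over all time, the action is selected at most $C4^j$ times at regressors whose current address is a given pair $(j,B)$.*

**Proof** The first claim is the triangle inequality in (2). On a full cell, put equal weights on the design points in that cell. This gives $s^2\le4^{-j-3}+4^{-j-2}<4^{-j-1}$. A selection at address $(j,B)$ therefore requires that $B$ is not full, and it adds a design point to $B$. There are at most $4^{j+2}+1\le C4^j$ such selections. ∎

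We now construct the random walk. Fix the data at time $t$ and a finite set $V\subset\mathcal X$ containing the design. Let $P$ be the inverse of the Gram matrix $K_V$ on $V$. The regression of $g(y)$ on the other values has coefficients $-P_{yy'}/P_{yy}$. By averaging, $P$ has nonpositive off-diagonal entries and nonnegative row sums.

Let $\mu_y$ be the number of observations at $y$, and let $e_y$ be the sum of their noise terms. Put $\mu=\operatorname{diag}(\mu_y)$, $\gamma_y=P_{yy}+\mu_y$ and $G=(P+\mu)^{-1}$. On $V$ we have $s(x)^2=G_{xx}$ and $\hat f=G(\mu f+e)$.

Adjoin a point $\partial$. From $y\in V$, the walk does one of three things:

- it moves to $y'\in V\setminus\{y\}$ with probability $-P_{yy'}/\gamma_y$;
- it moves to $\partial$ and ends there with probability $\sum_{y'}P_{yy'}/\gamma_y$;
- it ends at $y$ with probability $\mu_y/\gamma_y$.

Write $\mathbf P_x$ and $\mathbf E_x$ for the law of the walk started at $x$, with the data held fixed. Its transition matrix on $V$ is $I-\operatorname{diag}(\gamma)^{-1}(P+\mu)$. This matrix is substochastic and does not have eigenvalue one. So the walk ends almost surely, and its expected number of visits to $y$ is $G_{xy}\gamma_y$. In particular it ends at $y$ with probability $G_{xy}\mu_y$. With $f(\partial)=0$,

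$$\hat f(x)=\mathbf E_xf(X_{\rm end})+N(x),\qquad N=Ge.\tag{4}$$

Here $N(x)=N_t(x)$ is the posterior mean computed from the noise alone, so it does not depend on $V$. We extend $\rho$ by setting $g(\partial)=0$. Then $\rho(x,\partial)$ is bounded away from zero.

**Lemma 2** *For $x\in V$ and $r>0$, the walk from $x$ visits a point at distance at least $r$ from $x$ with probability at most $Cs(x)^2/r^2$.*

**Proof** Form an electrical network on $V\cup\{\partial\}$, with conductance $-P_{yy'}$ between $y$ and $y'$ and conductance $\sum_{y'}P_{yy'}$ between $y$ and $\partial$. The total conductance at $y\in V$ is $P_{yy}$. The network is connected because $P$ is nonsingular. The energy of a function $h$ is $\mathcal E(h)=(h-h(\partial))^\top P(h-h(\partial))$.

Suppose $h(x)=0$ and $h\ge1$ on a set $W$. Let $p$ be the probability that our walk reaches $W$ before returning to $x$. Let $p_0$ be the same probability for the ordinary random walk on the network. Comparing probabilities path by path gives $\gamma_xp\le P_{xx}p_0$. The right side is the effective conductance between $x$ and $W$, which is at most $\mathcal E(h)$ by Dirichlet's principle (Lyons and Peres, 2016, Chapter 2). A union bound over the visits to $x$ gives

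$$\mathbf P_x(\text{visit }W)\le G_{xx}\gamma_xp\le s(x)^2\mathcal E(h).$$

For a vertex $y\ne x$, take

$$h(y')=\frac{2\,\mathbb E[(g(y')-g(x))(g(y)-g(x))]}{\rho(x,y)^2}.$$

Then $h(x)=0$. By Cauchy–Schwarz, $h\ge1$ within distance $\rho(x,y)/2$ of $y$. If $v$ is the coefficient vector of $g(y)-g(x)$, then $h-h(\partial)=2K_Vv/\rho(x,y)^2$ on $V$. Hence $\mathcal E(h)=4/\rho(x,y)^2$.

By doubling, the vertices with $2^mr\le\rho(x,\cdot)<2^{m+1}r$ are covered by at most $C$ such balls centred among them. Summing $Cs(x)^24^{-m}r^{-2}$ over $m\ge0$ proves the lemma. ∎

We use the following self-normalised inequality (Abbasi-Yadkori, 2012, Corollary 3.5; Whitehouse et al., 2023, Theorem 1).

**Lemma 3** *Let $\phi_i$ be elements of a separable Hilbert space, with $\phi_i$ determined by $\mathcal F_i$ and $a_i$. Put $S_t=\sum_{i<t}z_i\phi_i$ and $\Sigma_t=I+\sum_{i<t}\phi_i\otimes\phi_i$. For $\lambda>0$,*

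$$\mathbb P\big(\exists t:\ \|\Sigma_t^{-1/2}S_t\|^2>\log\det\Sigma_t+\lambda^2\big)\le e^{-\lambda^2/2}.$$

The next lemma is the main estimate. It holds for every policy and for arbitrary regressors.

**Lemma 4** *For each $\eta>0$ there are nonnegative random variables $Z_{j,B}$ such that $\mathbb P(Z_{j,B}>\lambda)\le C_\eta e^{-\lambda^2/2}$ for all $\lambda>0$, and*

$$|N_t(x)|\le(1+\eta)\,s_t(x)\,Z_{j,B}$$

*for all $t$ and $x$ such that $x$ has address $(j,B)$ at time $t$.*

**Proof** Let $M=2^\ell$, where the integer $\ell\ge1$ will be chosen later. In this proof, only constants written $C_M$ depend on $M$.

*Step 1: local noise variables.* For each pair $(j,B)$ fix $x_B\in B$. Let $\mathcal D$ be the family of cells of $\mathcal P_{j+\ell}$ that contain a point within distance $M2^{-j}$ of a point of $B$. By (3), $|\mathcal D|\le C_M$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. It is separable because $\mathcal X$ is totally bounded. Define

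$$\phi(y)=\big(k(y,\cdot)-k(x_B,\cdot),\ M2^{-j}\big)\in\mathcal H\oplus\mathbb R.$$

For each union $U$ of cells of $\mathcal D$, form $S_t^U$ and $\Sigma_t^U$ from the vectors $\phi_i=\mathbf 1\{a_i=a,\,x_i\in U\}\phi(x_i)$. On $U$ we have $\|\phi\|^2\le C_M4^{-j}$. While none of its cells is full, $U$ contains at most $C_M4^j$ design points, so

$$\log\det\Sigma^U_t\le\sum_{i<t}\|\phi_i\|^2\le C_M .$$

Let $Z'_{j,B}$ be the supremum of $\|(\Sigma_t^U)^{-1/2}S_t^U\|$ over all such $U$ and all times at which no cell of $U$ is full. There are at most $2^{|\mathcal D|}$ sets $U$, and they are deterministic. Lemma 3 therefore gives

$$\mathbb P(Z'_{j,B}>\lambda)\le C_Me^{-\lambda^2/2}.\tag{5}$$

*Step 2: a local inequality.* Fix $t$ and $V$, and let $x\in V$ have address $(j,B)$. Let $U$ be the union of the cells of $\mathcal D$ that are not full. Lemma 1 shows that $x\in U$.

Let $\tau$ be the time of the walk's first visit to $V\setminus U$. Functions of $X_\tau$ are taken to be zero if there is no such visit. Let $u$ be column $x$ of the inverse of the $(U\cap V)$-block of $P+\mu$, extended by zero to $V$. Then $u(y)\gamma_y$ is the expected number of visits to $y$ before $\tau$. This fact and the strong Markov property give

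$$u^\top(P+\mu)u=u(x)\le s(x)^2,\qquad N(x)=u^\top e+\mathbf E_xN(X_\tau).$$

Let $\bar u\in\mathcal H$ be the minimum-norm extension of $u$. Then $\|\bar u\|^2=u^\top Pu\le s(x)^2$, and

$$|\bar u(x_B)|\le s(x)^2+s(x)\rho(x,x_B)\le2^{1-j}s(x).$$

The vector $\theta=(\bar u,\,2^j\bar u(x_B)/M)$ satisfies $\langle\theta,\phi(y)\rangle=\bar u(y)$. Hence $u^\top e=\langle\theta,S_t^U\rangle$, and

$$\langle\theta,\Sigma_t^U\theta\rangle=u^\top(P+\mu)u+4^j\bar u(x_B)^2/M^2\le(1+4/M^2)s(x)^2 .$$

By Cauchy–Schwarz,

$$|N(x)|\le(1+2/M)\,s(x)Z'_{j,B}+\mathbf E_x|N(X_\tau)|.\tag{6}$$

*Step 3: contraction.* Define

$$\Gamma(x,y)=\max\Big\{\frac{s(x)}{s(y)},\ 1+\frac{\rho(x,y)}{s(x)}\Big\}.$$

By Lemma 1, $s(y)/s(x)\le1+\rho(x,y)/s(x)$. With the triangle inequality, this shows that the second entry of the maximum is submultiplicative. The first entry is multiplicative. Hence $\Gamma(x,y')\le\Gamma(x,y)\Gamma(y,y')$.

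Put $w=s(X_\tau)/s(x)$ and $v=1+\rho(x,X_\tau)/s(x)$, so that $w\le v$. The cell of $\mathcal P_{j+\ell}$ containing $X_\tau$ is either full or outside $\mathcal D$. In the first case $w<1/M$, and in the second $v>M$. Therefore

$$w\,\Gamma(x,X_\tau)^{1/2}=\max\{w^{1/2},wv^{1/2}\}\le w^{1/2}v\le M^{-1/2}v+v^{3/2}\mathbf 1\{v>M\}.$$

Lemma 2 gives $\mathbf P_x(v>r)\le Cr^{-2}$. Integrating this tail bound yields

$$\mathbf E_x\big[s(X_\tau)\Gamma(x,X_\tau)^{1/2}\big]\le C_1M^{-1/2}s(x),\tag{7}$$

where $C_1$ does not depend on $M$. Choose $M$ so large that $1+2/M\le(1+\eta)(1-C_1M^{-1/2})$.

*Step 4: a weighted maximum.* Fix $x$ with address $(j,B)$, and take $V$ to contain $x$. Let

$$\Lambda=\max_{y\in V}\frac{|N(y)|}{s(y)\Gamma(x,y)^{1/2}},$$

and let the maximum be attained at $y$, with address $(j',B')$. Apply (6) and (7) at $y$, and use submultiplicativity:

$$|N(y)|\le(1+2/M)s(y)Z'_{j',B'}+C_1M^{-1/2}\Lambda\,s(y)\Gamma(x,y)^{1/2}.$$

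Since $\Gamma(x,x)=1$, rearranging gives

$$|N(x)|/s(x)\le\Lambda\le(1+\eta)Z'_{j',B'}\,\Gamma(x,y)^{-1/2}.$$

Let $m\ge0$ satisfy $2^m\le\Gamma(x,y)<2^{m+1}$. Then $|j'-j|\le m+1$, and $B'$ meets the ball of radius $2^{m+2-j}$ about $x_B$. Let $\mathcal J_m$ be the deterministic set of all pairs $(j',B')$ with these two properties. By (3), $|\mathcal J_m|\le C(m+1)4^{qm}$. The required inequality therefore holds with

$$Z_{j,B}=\sup_{m\ge0}\ 2^{-m/2}\max_{(j',B')\in\mathcal J_m}Z'_{j',B'} .$$

For $\lambda\ge1$, (5) gives

$$\mathbb P(Z_{j,B}>\lambda)\le C_Me^{-\lambda^2/2}\sum_{m\ge0}(m+1)4^{qm}e^{-(2^m-1)/2}.$$

The series converges. Enlarging the constant covers $\lambda<1$. ∎

**Theorem 2** *Suppose Assumptions 2 and 3 hold and every $f_a$ is uniformly continuous with respect to $\rho$. Then LTS and OBS are consistent for arbitrary regressors.*

**Proof** Fix an action, and let $\omega$ be the modulus of continuity of $f$ on $\mathcal X\cup\{\partial\}$. Lemma 2 with $r=s_t(x)^{1/2}$ gives

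$$|\mathbf E_xf(X_{\rm end})-f(x)|\le\omega(s_t(x)^{1/2})+Cs_t(x).$$

Apply Lemma 4 with $\eta=1$. Since $|\mathcal P_j|\le C2^{qj}$, the Borel–Cantelli lemma shows that almost surely $\max_BZ_{j,B}\le j$ for all large $j$. By (4), on almost every path there is a bounded function $\psi$, tending to zero at zero, such that

$$|\hat f_t(x)-f(x)|\le\psi(s_t(x))\quad\text{for all }t\text{ and }x.$$

We verify Assumption 1 with $\bar r=\infty$. Since $|Q_{t,a}-f(x_t)|\le\psi(s_t(x_t))+s_t(x_t)|\xi_{t,a}|$, the values $s_t(x_t)$ are bounded away from zero on $\mathcal T_{a,\delta}$. Only finitely many addresses occur at these times, so Lemma 1 gives (i).

The same lower bound on $s_t(x_t)$, together with the boundedness of $\hat f_t$, gives (ii). For $M>\sup_{t,x}\hat f_t(x)$ we have $\mathbb P(Q_{t,a}<M\mid\mathcal F_t)\ge1/2$, which is (iii). Theorem 1 now applies. ∎

### 3.3 Regret Analysis

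To obtain a rate we quantify the continuity of the rewards and the size of $\mathcal X$.

**Assumption 4** *We have $|f_a(x)-f_a(y)|\le L\rho(x,y)$ for all $a,x,y$. For some $C_0,D>0$ and all $0<r\le1$, the set $\mathcal X$ can be covered by at most $C_0r^{-D}$ balls of radius $r$.*

This does not require $f_a\in\mathcal H$. For $j\ge j_0$, define

$$\mathcal X_j=\{x:\ 2^{-j-1}<f^*(x)-f_a(x)\le2^{-j}\text{ for some }a\}.$$

Let $m_j$ be the least number of balls of radius $2^{-j}$ that cover $\mathcal X_j$. Let $T_j$ count the times $t\le T$ with $x_t\in\mathcal X_j$, and let $H_j\le T_j$ count those with $2^{-j-1}<\Delta_t\le2^{-j}$.

**Lemma 5** *Suppose Assumptions 2–4 hold, and let $0<\varepsilon<1$. For LTS and OBS with exogenous regressors,*

$$\mathbb EH_j\le CA\,(\mathbb ET_j)^\varepsilon(4^jm_j)^{1-\varepsilon}.$$

*With arbitrary regressors, $\mathbb EH_j\le CA\,T^\varepsilon4^jm_j$.*

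**Proof** In the exogenous case we first condition on the regressor sequence. Put $\delta=2^{-j-2}$. At each time counted by $H_j$, at least one of the following occurs:

$$\text{an overestimate, } Q_{t,a_t}>f_{a_t}(x_t)+\delta;\qquad\text{an underestimate, }\max_aQ_{t,a}<f^*(x_t)-\delta.$$

Charge an overestimate to $a_t$, and an underestimate to the lowest-numbered optimal action at $x_t$.

Fix an action $a$ and a pair $(i,B)$ with $B\in\mathcal P_i$. Let $J$ be the set of times $t\le T$ at which $x_t$ lies in $\mathcal X_j$ and has address $(i,B)$ for action $a$. Membership of $t$ in $J$ is $\mathcal F_t$-measurable.

We have $|J|\le n$ for a deterministic $n$. In the exogenous case take $n=\#\{t\le T:x_t\in B\cap\mathcal X_j\}$, and otherwise take $n=T$. By Lemma 1, action $a$ is selected at most $n'=C4^i$ times in $J$. Put $b=2^i\delta$. We claim that

$$\mathbb E[\text{number of charges to }a\text{ during }J]\le Cn^\varepsilon(n')^{1-\varepsilon}e^{-\kappa b^2}.\tag{8}$$

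*The standardised error.* The function $f_a$ remains Lipschitz on $\mathcal X\cup\{\partial\}$. By Lemma 2,

$$|\mathbf E_xf_a(X_{\rm end})-f_a(x)|\le C\int_0^\infty\min\{1,s(x)^2/r^2\}\,dr\le Cs(x).$$

Choose $\eta>0$ with $(1+\eta)^2(1-\varepsilon/2)<1$, and set $Y=(1+\eta)Z_{i,B}+C$. By (4) and Lemma 4,

$$|\hat f_{t,a}(x_t)-f_a(x_t)|\le s_{t,a}(x_t)Y\ \text{ for }t\in J,\qquad\mathbb Ee^{(1-\varepsilon/2)Y^2/2}\le C.\tag{9}$$

*Overestimates.* On $J$ we have $s_{t,a}(x_t)\le2^{-i}$. An overestimate charged to $a$ therefore requires $Y>b/2$ or $\xi_{t,a}>b/2$. The expected number of these charges is at most

$$\min(n,n')\,\mathbb P(Y>b/2)+\min(ne^{-b^2/8},n').$$

By (9) and the inequality $\min(u,v)\le u^\varepsilon v^{1-\varepsilon}$, this satisfies the bound in (8).

*Underestimates.* For $t\in J$ at which $a$ is optimal, put

$$p_t=\mathbb P(Q_{t,a}\ge f^*(x_t)-\delta\mid\mathcal F_t),\qquad v_t=\mathbb P\big(\max_{a'\ne a}Q_{t,a'}<f^*(x_t)-\delta\mid\mathcal F_t\big),$$

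and $o_t=(1-p_t)/p_t$. An underestimate has conditional probability $(1-p_t)v_t$, whereas $\mathbb P(a_t=a\mid\mathcal F_t)\ge p_tv_t$. The conditional probability of an underestimate is thus at most $o_t\,\mathbb P(a_t=a\mid\mathcal F_t)$.

Let $\Phi$ be the standard normal distribution function. Both algorithms have $Q_{t,a}\ge Q^{\rm Th}_{t,a}$, so (9) gives

$$o_t\le O:=\Phi(Y-b)/\Phi(b-Y).$$

The variable $O$ is not adapted, so we group the times by the adapted variable $o_t$. For $m\in\mathbb Z$, consider the times with $2^m<o_t\le2^{m+1}$. There are none unless $O>2^m$. Their expected number is therefore at most $n\mathbb P(O>2^m)$, and the expected number of them with $a_t=a$ is at most $n'\mathbb P(O>2^m)$. Consequently the expected number of underestimates is at most

$$\sum_{m\in\mathbb Z}\min(n,2^{m+1}n')\,\mathbb P(O>2^m)\le Cn^\varepsilon(n')^{1-\varepsilon}\,\mathbb E[O^{1-\varepsilon}].$$

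If $Y\le b/2$, then $O\le2\Phi(-b/2)\le e^{-b^2/8}$. If $Y>b/2$, then $O\le1/\Phi(-Y)\le C(1+Y)e^{Y^2/2}$, and so

$$O^{1-\varepsilon}\le Ce^{-\varepsilon b^2/32}\,e^{(1-\varepsilon/2)Y^2/2}.$$

By (9), $\mathbb E[O^{1-\varepsilon}]\le Ce^{-\kappa b^2}$. This proves (8).

*Summation.* By (3), at most $Cm_j2^{q(i-j)_+}$ cells of $\mathcal P_i$ meet $\mathcal X_j$. In the exogenous case their values of $n$ sum to $T_j$. Summing (8) over actions, scales and cells, with Hölder's inequality for the cells, gives

$$\mathbb E[H_j\mid(x_t)_{t\ge1}]\le CA\,T_j^\varepsilon(4^jm_j)^{1-\varepsilon}\sum_{l\in\mathbb Z}\big(4^l2^{ql_+}\big)^{1-\varepsilon}e^{-\kappa4^l}.$$

The series converges, and Jensen's inequality gives the first assertion. Summing (8) directly with $n=T$ gives the second. ∎

Faster rates are available when near-ties between actions are rare.

**Assumption 5** *The regressors are exogenous and i.i.d. with law $\nu$. Every ball of radius $r\le1$ has $\nu$-measure at least $r^D/C_0$. For some $0<\alpha<D+1$ and all $r>0$,*

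$$\nu\{x:\ 0<f^*(x)-f_a(x)\le r\text{ for some }a\}\le C_0r^\alpha .$$

**Theorem 3** *Suppose Assumptions 2–4 hold, and let $\eta>0$. Then LTS and OBS satisfy the following bounds for all $T\ge1$, with $C$ depending only on $k,L,C_0,D,\alpha$ and $\eta$.*

*(a) For arbitrary regressors, $\mathbb ER_T\le CT^{1+\eta}(A/T)^{1/(D+2)}$.*

*(b) For exogenous regressors, $\mathbb ER_T\le CT\,(A^{1+\eta}/T)^{1/(D+2)}$.*

*(c) Under Assumption 5, $\mathbb ER_T\le CT\,(A^{1+\eta}/T)^{(1+\alpha)/(D+2)}$.*

*In each case, almost surely, $R_T$ is eventually at most $(\log T)^2$ times the stated bound.*

**Proof** We treat (b) and (c) together, with $\alpha=0$ in (b). In both cases

$$\mathbb ET_j\le CT2^{-j\alpha},\qquad m_j\le C2^{j(D-\alpha)}.$$

Only the bound on $m_j$ in case (c) needs an argument. Take a maximal $2^{-j}$-separated subset of $\mathcal X_j$. About each of its points place a ball of radius $2^{-j}\min\{1/(8L),2^{j_0}\}$. These balls are disjoint, and each has measure at least $\kappa2^{-jD}$. The gaps $f^*-f_a$ are $2L$-Lipschitz, so on each ball some gap lies in $(0,2^{1-j}]$. The union therefore has measure at most $C2^{-j\alpha}$, which gives the bound.

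Choose $\varepsilon$ so small that $(1-\varepsilon)(D+2)>1+\alpha$ and $(1-\varepsilon)(1+\eta)\ge1$. Since $R_T\le\sum_{j\ge j_0}2^{-j}H_j$ and $H_j\le T_j$, Lemma 5 gives

$$\mathbb ER_T\le CT\sum_{j\in\mathbb Z}2^{-j(1+\alpha)}\min\Big\{1,\ \big(A^{1+\eta}2^{j(D+2)}/T\big)^{1-\varepsilon}\Big\}.$$

The terms decrease geometrically on both sides of the point where $2^{j(D+2)}=T/A^{1+\eta}$. This proves (b) and (c).

For (a), Lemma 5 gives $\mathbb ER_T\le C\sum_j2^{-j}\min\{T,AT^\varepsilon2^{j(D+2)}\}$. The same summation, with $\varepsilon\le\eta$, proves the bound.

For the last statement, apply Markov's inequality and the Borel–Cantelli lemma at the times $T=2^n$. Monotonicity of $R_T$ covers the times in between. ∎

## 4. Case Studies

We verify Assumption 2 for two families of priors, and then show what can happen without averaging.

### 4.1 Multiscale Priors

Let $\mathcal X$ be a compact metric space. Take nested finite Borel partitions $\mathcal Q_0=\{\mathcal X\},\mathcal Q_1,\ldots$ whose mesh tends to zero and whose sets have a bounded number of children. Such a sequence always exists. Take successive common refinements of partitions of mesh at most $1/n$, and insert intermediate partitions that split one set in two at a time.

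For $\beta>0$ define

$$g(x)=\sum_{j\ge0}2^{-j\beta}\zeta_{j,\mathcal Q_j(x)},\tag{10}$$

where $\mathcal Q_j(x)$ is the set of $\mathcal Q_j$ containing $x$ and the $\zeta$ are independent standard normal variables. Let $J(x,y)$ be the last level at which $x$ and $y$ share a set, with $J(x,x)=\infty$. Then

$$k(x,y)=\sum_{j=0}^{J(x,y)}4^{-j\beta},\qquad\rho(x,y)=\Big(\frac2{4^\beta-1}\Big)^{1/2}2^{-\beta J(x,y)}.$$

The kernel has a closed form, so the algorithms do not need to truncate (10).

The $\rho$-balls are the sets of the partitions, and the bounded number of children gives doubling. The Gram matrices are *strictly ultrametric*: they are symmetric and nonnegative, $k(x,y)\ge\min\{k(x,y'),k(y',y)\}$, and $k(x,x)>k(x,y)$ for $y\ne x$. Martínez, Michon and San Martín (1994) proved that such a matrix is nonsingular, and that its inverse has nonpositive off-diagonal entries and positive row sums. This gives averaging, so Assumption 2 holds.

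Since the mesh tends to zero, every continuous function on $\mathcal X$ is uniformly continuous for $\rho$. Theorem 2 yields the following.

**Proposition 1** *Let $\mathcal X$ be any compact metric space, and let the noise satisfy Assumption 3. With the prior (10), LTS and OBS are consistent for all continuous $f_1,\ldots,f_A$ and arbitrary regressors.*

Now let $\mathcal X=[0,1]^d$, and let $\mathcal Q_j$ consist of the dyadic cubes of side $2^{-j}$. Then $\|x-y\|^\beta\le C\rho(x,y)$, and a $\rho$-ball of radius $r\le1$ has volume of order $r^{d/\beta}$. Theorem 3 applies with $D=d/\beta$.

**Proposition 2** *Fix $A$, $L$ and $0<\beta\le1$. Suppose that $|f_a|\le L$, that $|f_a(x)-f_a(y)|\le L\|x-y\|^\beta$, and that Assumption 3 holds. With the dyadic prior (10), LTS and OBS satisfy*

$$\mathbb ER_T\le CT^{(\beta+d)/(2\beta+d)}$$

*for every exogenous regressor sequence. For arbitrary regressors the bound holds with an additional factor $C_\eta T^\eta$, for every $\eta>0$. If the regressors are exogenous and i.i.d. with a density bounded away from zero, and the margin inequality of Assumption 5 holds with $0<\alpha<1+d/\beta$, then*

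$$\mathbb ER_T\le CT^{1-\beta(1+\alpha)/(2\beta+d)}.$$

Rigollet and Zeevi (2010, Theorem 4.1) give a lower bound for two actions, uniform regressors, Bernoulli rewards and $0<\alpha\beta<1$. Every policy has worst-case regret at least of order $T^{1-\beta(1+\alpha)/(2\beta+d)}$ over the corresponding Hölder and margin class. Bernoulli rewards satisfy Assumption 3, so in that range the last bound is optimal up to a constant. Letting $\alpha\downarrow0$ shows that the exponent in the first bound is also optimal.

### 4.2 Matérn Priors on an Interval

Let $\mathcal X$ be a compact interval. Let $g$ be stationary with spectral density proportional to $(1+\omega^2)^{-p}$, where $p=\beta+1/2$ and $0<\beta\le1/2$. The case $\beta=1/2$ is the Ornstein–Uhlenbeck prior, with $k(x,y)=e^{-|x-y|}$.

**Proposition 3** *For these priors, the conclusions of Propositions 1 and 2 hold with $d=1$.*

**Proof** The spectral density is positive, so the Gram matrices are nonsingular. Also $\rho(x,y)\asymp|x-y|^\beta$ on $\mathcal X$, which gives doubling and $D=1/\beta$. It remains to check averaging.

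The squared norm of the reproducing kernel Hilbert space on $\mathbb R$ is proportional to $\int(1+\omega^2)^p|\hat h(\omega)|^2d\omega$. For $p=1$ this is proportional to $\int(h^2+h'^2)$. For $p<1$ we use

$$(1+\omega^2)^p=1+c_p\int_0^\infty(1-e^{-u\omega^2})e^{-u}u^{-1-p}\,du,\qquad c_p>0 .$$

By Plancherel's theorem, the squared norm is then proportional to $\int h^2+\iint(h(x)-h(y))^2W(x-y)\,dx\,dy$ for a function $W\ge0$.

In both cases, clipping $h$ to $[0,1]$ does not increase its norm. The noise-free conditional mean is the unique minimum-norm interpolant, so it takes values in $[0,1]$ whenever the data do. Unit vectors of data show that the weights are nonnegative. The all-ones vector shows that they sum to at most one. ∎

### 4.3 The Squared Exponential Prior

Let $\mathcal X=[-2,-1]\cup[1,2]$ and $k(x,y)=e^{-(x-y)^2/2}$. Since $\rho(x,y)\asymp|x-y|$, this prior satisfies every part of Assumption 2 other than averaging. Take two actions, uniform i.i.d. regressors and standard Gaussian noise.

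**Proposition 4** *There are smooth $f_1,f_2$ for which both LTS and OBS have $\mathbb P(R_T\ge T/3\text{ for all }T)>0$.*

**Proof** Let $h(x)=xe^{-x^2/2}=\partial_yk(x,y)|_{y=0}$. Then $\|h\|_{\mathcal H}=1$, and $1/4<|h|<2/3$ on $\mathcal X$. Put $a^0(x)=1$ for $x>0$ and $a^0(x)=2$ for $x<0$. Give action $a^0(x)$ the mean $|h(x)|$, and give the other action the mean $1$.

The policy $a^0$ loses at least $1/3$ at each step. Under its law $\mathbb P^0$, the data for the two actions are the same as if their mean functions were $h$ and $-h$.

We first show that, $\mathbb P^0$-almost surely, $\sup_{a,x}s_{t,a}(x)^2\le t^{-1/2}$ for large $t$. By symmetry it suffices to consider $a=1$. Let $p=\lfloor(\log t)/16\rfloor$. By Chernoff's bound and Borel–Cantelli, each interval $[1+(i-1)/p,\ 1+(i-\tfrac12)/p]$, for $1\le i\le p$, eventually contains at least $n=\lceil t/(8p)\rceil$ design points.

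Form $n$ disjoint $p$-tuples, each with one point from every interval. Within a tuple, nodes $i$ and $l$ are at least $|i-l|/(2p)$ apart. The absolute values of its Lagrange interpolation weights at any $x\in\mathcal X$ therefore sum to at most

$$\sum_{i=1}^p\frac{(8p)^{p-1}}{(i-1)!\,(p-i)!}\le(16e)^p .$$

Since $\mathbb E[g^{(p)}(y)^2]=(2p-1)!!\le2^pp!$, the integral formula for divided differences bounds the mean squared interpolation error by $16^p2^pp!/(p!)^2$. Averaging the $n$ interpolants in (2) gives

$$s_{t,1}(x)^2\le32^p/p!+(16e)^{2p}/n .$$

This is eventually below $t^{-1/2}$, because $(16e)^{2p}\le t^{0.48}$ and the first term decays faster than every power of $t$.

Given the regressors, $\hat f_{t,1}(x_t)-h(x_t)$ is Gaussian under $\mathbb P^0$. By (2) and $\|h\|_{\mathcal H}=1$, the absolute value of its mean and its standard deviation are both at most $s_{t,1}(x_t)$. The same holds for action 2 with $-h$.

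Let $\pi_t>0$ be the probability that the algorithm, given this history, selects $a^0(x_t)$. It does so whenever $Q_{t,1}$ and $Q_{t,2}$ are within $1/4$ of $h(x_t)$ and $-h(x_t)$ respectively. Hence $\mathbb E^0[1-\pi_t\mid\text{regressors}]\le Ce^{-\kappa\sqrt t}$ for large $t$. It follows that $\sum_t(1-\pi_t)<\infty$ and $\prod_t\pi_t>0$, $\mathbb P^0$-almost surely. The algorithm follows $a^0$ forever with probability $\mathbb E^0\prod_t\pi_t>0$. ∎

## 5. Discussion

Whether the posterior is consistent under the data that LTS or OBS collects depends on the prior. Consistency can fail for an exact posterior with smooth rewards and i.i.d. regressors. For averaging priors it can be proved, even against adaptive regressors, and the same algorithms attain the minimax order of regret without forced exploration or variance inflation.

The rates have several limitations. They cover Hölder exponents at most one, and the prior must be matched to the exponent. The constants in our proof grow exponentially in $L^2$. The factor $A^{1+\eta}$ is slightly worse than the $A\log A$ achieved by Perchet and Rigollet (2013) with elimination. Finally, the bounds are the same for LTS and OBS, so they do not explain the advantage of OBS in the experiments of May et al.
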